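# The assay cost of variable selection in group testing with normal covariates

Claude

*Autonomous unpublished manuscript*

**Summary:** Regression on group testing data can identify risk factors with far fewer assays than individuals. How few depends on the pooling protocol, which may use the covariates, reuse specimens, and react to earlier results. We prove a lower bound for all such protocols. Consider logistic regression with $N$ individuals and $p$ independent standard normal covariates, where $\log N\le p\le N$. Let the prevalence be low, of order $e^{-L}$, with polynomially many expected cases. Suppose that at most $s\le p/2$ coefficients are nonzero, each of size at least $b$, where $b$ is weak but detectable from complete data. Put $\kappa=\min(p/\log N,L)$. For an error probability $\delta\in[1/N,1/4]$, selecting the active covariates requires order $\kappa b^{-2}\log(s/\delta)$ assays, and one-stage designs succeed with order $\kappa b^{-2}\log(p/\delta)$. The bounds match when $s/\delta$ is at least a fixed power of $p$. In that regime, pooling by covariates saves more than a constant factor exactly when $p=o(L\log N)$. We also bound the Fisher information of every protocol, which limits the precision of the oracle estimator.

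**Key words:** Adaptive design; Group testing; Lower bound; Model selection.

## 1. Introduction

Laboratories pool specimens because assays are expensive and infections are rare (Dorfman, 1943). The results can also be used to learn which covariates affect the risk of infection. Gregory, Wang, and McMahan (2019) developed an adaptive elastic net for this purpose which accepts data from general group testing protocols. With the number of covariates fixed, they showed that it selects the active covariates consistently and has the limiting distribution of an oracle estimator. Lin et al. (2019) studied variable selection with multiple infections. These results take the protocol as given, and the simulations of Gregory et al. (2019) form pools at random. We ask how many assays could be saved by choosing the protocol as well as the estimator.

Two ways of saving assays are known. One is to find the cases, which at prevalence $e^{-L}$ takes order $L$ assays per case (Hwang, 1972; Baldassini et al., 2013; Scarlett, 2019). The other is to pool individuals with similar covariates, so that a positive pool is informative without being resolved (Vansteelandt et al., 2000; Delaigle and Hall, 2012). Pools cannot be homogeneous in many covariates at once, but overlapping or adaptively chosen pools might circumvent this difficulty.

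Existing lower bounds do not settle the matter. Counting bounds for group testing concern the individual statuses, which a regression need not recover. The bound of Delaigle and Hall (2012) concerns a prescribed pooling scheme. Bounds under communication constraints (e.g., Barnes et al., 2020) assume that each message is formed from one party's sample, whereas a pool can draw on everyone. Nor is it enough that an assay returns one bit, since the sign of a complete-data score is also one bit and carries information proportional to the number of cases.

We make two contributions, both for normal covariates. First, under the sparsity, dimension, and weak-effect conditions of Theorem 1, we show that the assay cost of selection is governed by $\min(p/\log N,L)$. This determines the optimal order when $s/\delta$ is at least a power of $p$, and determines it within a factor $\log p$ otherwise. Second, we bound the Fisher information of every protocol with at most $N$ assays. We know of no earlier bounds of either kind for unrestricted, covariate-dependent pooling.

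The proofs start from the missing information principle (Louis, 1982). They control data-dependent choices by their information content, in the spirit of Russo and Zou (2016). The main new step is an ordering of the individuals under which naming a member of a pool is charged only in proportion to that member's probability of being a case. The passage from divergences to a $\log s$ bound follows the approach of Castro (2014).

## 2. Group testing protocols and the likelihood

Let $X_1,\dots,X_N$ be independent $N(0,I_p)$ vectors, collectively denoted by $X$. Given $X$, the statuses $Y_1,\dots,Y_N$ are independent Bernoulli variables with means
$$\pi_i=\eta(\alpha+X_i^T\beta),\qquad \eta(x)=e^x/(1+e^x).$$

A *protocol with $T$ assays* chooses pools $\mathcal P_1,\dots,\mathcal P_T\subseteq\{1,\dots,N\}$. The pool $\mathcal P_t$ may be any measurable function of $X$, the earlier results, and independent auxiliary randomness. Pool sizes and overlaps are unrestricted, and empty pools allow early stopping.

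The true status of pool $t$ is $Z_t=\max_{i\in\mathcal P_t}Y_i$, with $\max\emptyset=0$. Given the statuses and the past, its result $\tilde Z_t$ equals $z$ with probability $f_z(Z_t)$, where
$$f_1(1)=\mathrm{Se},\qquad f_1(0)=1-\mathrm{Sp},\qquad f_0=1-f_1 .$$
We assume $\mathrm{Se}+\mathrm{Sp}>1$ and allow perfect assays. Write $\mathrm{Cap}\le\log2$ for the capacity of this binary channel in nats.

The data $\mathcal D$ consist of $X$, the auxiliary randomness, and the results. The likelihood is proportional to
$$\sum_{y\in\{0,1\}^N}\ \prod_{i=1}^N\pi_i^{y_i}(1-\pi_i)^{1-y_i}\prod_{t=1}^Tf_{\tilde Z_t}\Big(\max_{i\in\mathcal P_t}y_i\Big).$$
Let $P_{\alpha,\beta}$ be the law of $\mathcal D$, and let $\mathcal I(\alpha,\beta)$ be the $p\times p$ block for $\beta$ of its Fisher information matrix.

Let $\Theta$ be the set of $(\alpha,\beta)$ with $|\alpha+L|\le1$ and $\|\beta\|\le1$ for which the active set $S_0=\{j:\beta_j\ne0\}$ has at most $s$ elements and $|\beta_j|\ge b$ on $S_0$. On $\Theta$ the expected number of cases is of order
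$$n=Ne^{-L}.$$
Define $T^*(\delta)$ as the least $T$ for which some protocol and some selector $\hat S(\mathcal D)$ satisfy $\sup_\Theta P_{\alpha,\beta}(\hat S\ne S_0)\le\delta$. Both may depend on $L$, $s$, and $b$.

## 3. Two one-stage designs

Put $k=\lfloor e^L\rfloor$ and fix an integer $J\le n/8$. Each design produces, for every covariate $j$, $J$ replicates of a statistic $W_j\in[-1,1]$.

*Design A (sign-matched pools).* Divide the covariates into $\lceil p/m\rceil$ blocks of size at most $m=\lfloor\frac12\log_2n\rfloor$. For each block, repeat the following $J$ times. Draw a uniformly random sign vector $\tau$ for the block. Pool the first $k$ individuals, not yet used for this block, whose covariates in the block have these signs. If the result is $\tilde Z$, set $W_j=\tau_j\tilde Z$ for each $j$ in the block. The design fails if too few individuals are available. It resembles array testing with one axis per block, and uses $J\lceil p/m\rceil$ assays.

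*Design B (case finding).* Form $J$ disjoint groups of size $k$ without looking at the covariates. In each group assay $Q=\lceil16L/(\mathrm{Se}+\mathrm{Sp}-1)^2\rceil$ random subsets, including each member independently with probability $1/2$. Choose the member whose inclusion pattern agrees with the most results, breaking ties by index. Let $W_j$ be the sign of that member's $j$th covariate. This design uses $JQ$ assays.

In either design we select covariate $j$ when the average of its replicates exceeds a fixed multiple of $b$ in absolute value.

## 4. Technical results

Proofs are in Appendices A–D. We begin with a bound on how well a protocol can detect the addition of one covariate. Let $e_j$ be the $j$th coordinate vector, and let KL denote Kullback–Leibler divergence.

**Lemma 1:** *There are absolute constants $c,C>0$ with the following property. Suppose that $1\le T\le N$, $\log N\le p\le N$, $2\le L\le\log N$, $\|\beta\|^2\le c/\log N$, and $1/N\le b^2\le c/\log N$. Then every protocol with $T$ assays satisfies*
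$$\sum_{j:\beta_j=0}\mathrm{KL}\big(P_{-L,\beta}\,\|\,P_{-L,\beta+be_j}\big)\le Cb^2T\Big(\frac pL+\log N\Big).$$

**Remark 1:** For a protocol that ignores the covariates, the proof gives the same bound without the term $\log N$. That term therefore bounds the entire benefit of using them.

**Theorem 1:** *Fix $a\in(0,1)$. There are $c,C>0$, depending only on $a$, $\mathrm{Se}$, and $\mathrm{Sp}$, with the following property. Suppose that $L\ge C$, $n\ge N^a$, $\log N\le p\le N$, $1\le s\le p/2$, $1/N\le\delta\le1/4$, and*
$$\frac{C\log(p/\delta)}{n}\le b^2\le\frac{c}{s\log N}.\tag{1}$$
*Then, with $\kappa=\min(p/\log N,\,L)$,*
$$\frac{c\,\kappa\log(s/\delta)}{b^2}\ \le\ T^*(\delta)\ \le\ \frac{C\,\kappa\log(p/\delta)}{b^2}.$$
*The upper bound is attained by Design A or Design B.*

**Remark 2:** The bounds have the same order when $s/\delta$ is at least a fixed power of $p$. For example, for every admissible $s$,
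$$T^*(1/p)\asymp\frac{\log p}{b^2}\,\min\Big(\frac p{\log N},\,L\Big).$$
In this regime adaptive retesting saves at most a constant factor. By Remark 1, protocols that ignore the covariates have optimal cost of order $Lb^{-2}\log(p/\delta)$. Using the covariates saves a factor of order $L\log N/p$ when $p\le L\log N$, and at most a constant factor for larger $p$. When $s/\delta=p^{o(1)}$, we do not determine the logarithmic factor.

Our second theorem concerns estimation and places no restriction on the coefficients. For $\lambda\ge1$, let
$$m_\lambda=N\,\mathbb E\big[\pi_1\,1\{\alpha+X_1^T\beta>-\lambda\}\big]$$
be the expected number of cases among individuals whose log odds exceed $-\lambda$.

**Theorem 2:** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $N\ge2$, $1\le T\le N$, $p\ge1$, $\lambda\ge1$, and $(\alpha,\beta)$, every protocol with $T$ assays satisfies*
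$$\operatorname{tr}\mathcal I(\alpha,\beta)\le p\Big\{\frac{(\mathrm{Cap}+\epsilon)T}{\lambda}+m_\lambda\Big\}+C_\epsilon T\log N .$$

**Remark 3:** By a linear change of variables, the bound holds for $\operatorname{tr}\{\Sigma^{-1}\mathcal I(\alpha,\beta)\}$ when $X_i\sim N(0,\Sigma)$. It also limits the oracle covariance in Theorem 1 of Gregory et al. (2019). Take $\Sigma=I_p$ and apply Theorem 2 to the active covariates, treating the others as auxiliary randomness. Since $\operatorname{tr}(A^{-1})\operatorname{tr}(A)\ge|S_0|^2$ for a positive definite matrix $A$ of order $|S_0|$, the inverse information has average slope variance at least
$$c\,T^{-1}\min(|S_0|/\log N,\ L),$$
provided that $L\ge2$ and $m_{L/2}\le T/L$. On $\Theta$ we have $m_{L/2}\le N\exp\{-(L-2)^2/8\}$.

**Remark 4:** The leading constant is sharp for a perfect assay at $(\alpha,\beta)=(-L,0)$, where $m_L=0$. Suppose that $T\le n$ and that $L$, $T/L$, and $p/(L\log N)$ tend to infinity. Following Hwang (1972), repeatedly assay the next $k$ unresolved individuals and locate the first case in a positive pool by halving. A case costs $L/\log2+O(1)$ assays on average. Hence $\{1-o(1)\}T\log2/L$ cases are found with probability tending to one, and each contributes $\{1-o(1)\}p$ to the trace. The maximal trace over all protocols is therefore $\{1+o(1)\}pT\log2/L$.

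The other constants have not been optimized, and the designs of Section 3 assume that large pools suffer no dilution.

## Appendix A. Refining the protocol

Throughout the appendices, $c$ and $C$ denote positive constants that may change between occurrences. Write $\mathrm{kl}(r,\pi)$ for the divergence between Bernoulli laws and $h$ for binary entropy.

We first replace the protocol by a more informative experiment whose relevant pools contain few cases. Fix $(\alpha,\beta)$ and $\epsilon\in(0,1/2]$. Process each pool $\mathcal P_t$ in rounds, starting with $R=\mathcal P_t$ listed in index order.

At the start of a round, let $B$ be the longest initial segment of $R$ whose conditional probability of containing no case is at least $\epsilon$. This probability is computed under $(\alpha,\beta)$, given $X$ and everything revealed so far. Then proceed as follows.

1. With probability $\epsilon$, reveal the true status of $B$. If it is positive, set $B_t=B$ and $z_t=+$, and finish this pool.
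2. If the pool is not finished and $B=R$, assay $B$. Set $B_t=B$, let $z_t\in\{0,1\}$ be the result, and finish.
3. If the pool is not finished and $B\ne R$, add the next member of $R$ to $B$ to form $B'$, and reveal its true status. If it is positive, set $B_t=B'$ and $z_t=+$, and finish. Otherwise delete $B'$ from $R$ and start another round.

Give the original protocol the result $\tilde Z_t=z_t$ if $z_t\in\{0,1\}$, and an independent Bernoulli$(\mathrm{Se})$ result if $z_t=+$. This result has the correct law given the statuses.

Let $\mathcal D^*$ record the whole experiment, including $X$. With the rule above held fixed, $\mathcal D$ is a function of $\mathcal D^*$ under every parameter value. It therefore suffices to bound divergence and information for $\mathcal D^*$.

Let $O$ be the union of the sets revealed to be truly negative, and put $f_+(x)=x$. The posterior law of $Y$ is proportional to
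$$\prod_i\pi_i^{y_i}(1-\pi_i)^{1-y_i}\prod_{i\in O}(1-y_i)\prod_{t=1}^Tf_{z_t}\Big(\max_{i\in B_t}y_i\Big).\tag{2}$$

**Lemma A.1:** *Put $\mathrm{Cap}_\epsilon=\mathrm{Cap}+4h(\epsilon)<4$. For every $x$, the mutual information satisfies $I(Y;\mathcal D^*\mid X=x)\le T\,\mathrm{Cap}_\epsilon$. Moreover,*
$$\Lambda:=\mathbb E\sum_t\sum_{i\in B_t}Y_i\le5T/\epsilon^2 .$$

*Proof.* Condition on $X$. By the maximality of $B$, the set $B'$ is negative with probability less than $\epsilon$, given the start of the round. Each pool thus takes at most two rounds on average.

In each round, step 1 gives expected information at most $\epsilon\log2\le h(\epsilon)$, and step 3 gives at most $h(\epsilon)$. Step 2 occurs at most once per pool and gives at most $\mathrm{Cap}$. The chain rule proves the first claim.

Let $q_i$ be the current posterior mean of $Y_i$, and put $\Phi=\sum_i\mathrm{kl}(q_i,\pi_i)$. An observation increases $\Phi$, in conditional expectation, by the sum of its conditional mutual informations with the individual $Y_i$. Initially $\Phi=0$. Since the prior is a product law, the final expectation of $\Phi$ is at most $I(Y;\mathcal D^*\mid X=x)\le4T$.

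For $i\in B$, the information between $Y_i$ and the true status of $B$ is at least
$$q_i\log\{1/P(B\text{ is positive}\mid\text{past})\}\ge\epsilon q_i .$$
Step 1 therefore increases $\Phi$ in expectation by at least $\epsilon^2\sum_{i\in B}q_i$. Summed over all rounds, the sets $B$ contain at most $4T/\epsilon^2$ cases in expectation. Each $B_t$ has at most one member outside the last such set for pool $t$. ∎

## Appendix B. Ordering the individuals

Assume $N\ge2$ and $1\le T\le N$. Choose $d$ orthonormal directions orthogonal to $\beta$, and let $U_i\in\mathbb R^d$ be the coordinates of $X_i$ in these directions. Let $V$ collect the remaining coordinates of all individuals. The $\pi_i$ are functions of $V$. Given $V$, the $U_i$ are independent with standard normal law $\gamma$.

From now on $q_i=\mathbb E(Y_i\mid\mathcal D^*)$. Delete the members of $O$ from every $B_t$, and call $i$ *linked* if it still belongs to some $B_t$. By (2), an unlinked status is independent of all other statuses under the posterior.

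Rank the linked individuals as $\sigma_1,\dots,\sigma_M$, breaking ties by index, so that
$$q_{\sigma_1}\ge\dots\ge q_{\sigma_M}.$$
We will expose their statuses in the reverse order. Define
$$r_{\sigma_\ell}=\mathbb E(Y_{\sigma_\ell}\mid\mathcal D^*,Y_{\sigma_{\ell+1}},\dots,Y_{\sigma_M}),\qquad v_\ell=r_{\sigma_\ell}(1-r_{\sigma_\ell}),$$
and put $r_i=q_i$ for unlinked $i$. Then $\mathbb E(r_i\mid X)=\pi_i$. The chain rule and Lemma A.1 give
$$\sum_i\mathbb E\{\mathrm{kl}(r_i,\pi_i)\mid X\}\le T\,\mathrm{Cap}_\epsilon .$$

For $\pi<1/2$ and $r\in[0,1]$, the refined Pinsker inequality of Ordentlich and Weinberger (2005) states that
$$\mathrm{kl}(r,\pi)\ge\frac{\log\{(1-\pi)/\pi\}}{1-2\pi}\,(r-\pi)^2 .$$
Consequently,
$$\sum_{i:\ \alpha+X_i^T\beta\le-\lambda}\operatorname{Var}(r_i\mid X)\le T\,\mathrm{Cap}_\epsilon/\lambda .\tag{3}$$

Let $K_\ell$ record $\sigma_\ell$ and the set of $t$ for which $\sigma_\ell\in B_t$. Write $|K_\ell|\ge1$ for the size of this set. With $z=(z_1,\dots,z_T)$, define
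$$\mathcal G_\ell=\sigma\big(V,z,K_1,U_{\sigma_1},\dots,K_{\ell-1},U_{\sigma_{\ell-1}},K_\ell\big).$$
For $M<\ell\le N$ use dummy values, and set all summands below to zero. Finally, let $w_t$ be the largest rank of a case in $B_t$, or zero if there is none, and put $w=(w_1,\dots,w_T)$.

The following consequence of (2) is central.

(∗) *The conditional law of $Y_{\sigma_1},\dots,Y_{\sigma_\ell}$, given $\mathcal D^*$ and $Y_{\sigma_{\ell+1}},\dots,Y_{\sigma_M}$, is determined by $\mathcal G_\ell$ and $w$.*

Indeed, a factor of (2) with $w_t>\ell$ is constant in these statuses. A factor with $w_t\le\ell$ involves only $z_t$ and $B_t\cap\{\sigma_1,\dots,\sigma_\ell\}$.

**Lemma B.1:** *Let $G_\ell=g_\ell(U_{\sigma_\ell})$ be integrable, where the random function $g_\ell$ is determined by $\mathcal G_\ell$ and $w$ and satisfies $\int e^{g_\ell}\,d\gamma\le1$. Then*
$$\mathbb E\sum_\ell v_\ell G_\ell\le C(T+\Lambda)\log N$$
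*for an absolute constant $C$.*

*Proof.* Given $V$, the variables $(z,K_1,\dots,K_\ell,U_{\sigma_1},\dots,U_{\sigma_\ell})$ have, on $\{\ell\le M\}$, a density at most one relative to counting measure times $\gamma^{\otimes\ell}$. This is because fixing the discrete variables fixes which $U_i$ are listed.

Let $a_\ell$ be the log conditional density of $U_{\sigma_\ell}$ given $\mathcal G_\ell$, relative to $\gamma$, evaluated at the observed point. Define $a_\ell'$ in the same way, conditioning on $w$ as well.

*Step 1: a bound for the partial sums.* For $\ell\le M$, put
$$R_\ell=\frac{3^{-T}}{P(z\mid V)}\prod_{u=1}^{\ell}\frac{(2N^2)^{-|K_u|}}{P(K_u\mid V,z,K_1,U_{\sigma_1},\dots,K_{u-1},U_{\sigma_{u-1}})},$$
and put $R_\ell=0$ afterwards. There are at most $NT^j\le N^{2j}$ records $K$ with $|K|=j$, so $\sum_K(2N^2)^{-|K|}\le1$. Hence $R_\ell$ is a nonnegative supermartingale with mean at most one. The maximal inequality shows that $\Xi=\log^+\max_\ell R_\ell$ satisfies $\mathbb E\,\Xi\le1$.

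Factorizing the joint density, which is at most one, gives
$$\sum_{u\le\ell}\{a_u-|K_u|\log(2N^2)\}\le\Xi+T\log3\qquad\text{for all }\ell\le M .$$

*Step 2: weighting by posterior probabilities.* The $q_{\sigma_\ell}$ are nonincreasing and lie in $[0,1]$, and $\mathbb E\sum_\ell q_{\sigma_\ell}|K_\ell|=\Lambda$. Summation by parts therefore gives
$$\mathbb E\sum_\ell q_{\sigma_\ell}a_\ell\le1+T\log3+\Lambda\log(2N^2).$$
Since $a_\ell$ is a log density relative to a probability measure, $P(a_\ell<-x)\le e^{-x}$ for $x>0$. Splitting its negative part at $\log N$ yields
$$\mathbb E\sum_\ell q_{\sigma_\ell}a_\ell^-\le\Lambda\log N+1 .$$
These bounds also show that each $a_\ell$ is integrable. Now $a_\ell$ is a function of $\mathcal D^*$, and $\mathbb E(v_\ell\mid\mathcal D^*)\le q_{\sigma_\ell}$. Thus
$$\mathbb E\sum_\ell v_\ell a_\ell\le\mathbb E\sum_\ell q_{\sigma_\ell}a_\ell^+\le C(T+\Lambda)\log N .$$

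*Step 3: accounting for $w$.* By (∗), $v_\ell$ is determined by $\mathcal G_\ell$ and $w$. Jensen's inequality gives $\mathbb E(G_\ell-a_\ell'\mid\mathcal G_\ell,w)\le0$, so $\mathbb E\,v_\ell G_\ell\le\mathbb E\,v_\ell a_\ell'$.

The quantity $\mathbb E(a_\ell'-a_\ell\mid\mathcal G_\ell,w)$ is a divergence and is therefore nonnegative. Since $0\le v_\ell\le1$, the chain rule gives
$$\mathbb E\sum_\ell v_\ell(a_\ell'-a_\ell)\le\sum_\ell I(U_{\sigma_\ell};w\mid\mathcal G_\ell)\le H(w)\le T\log(N+1),$$
where $H(w)$ is the entropy of $w$. Combining this with Step 2 completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Lemma 1

The chi-squared moment generating function gives, for every $\epsilon>0$,
$$\mathbb E\max_i\|U_i\|^2\le(1+\epsilon)d+C_\epsilon\log N.\tag{4}$$

*Proof of Theorem 2.* Let the $d$ directions span the orthogonal complement of $\beta$. The score of $\mathcal D^*$ in these directions is $\sum_iU_i(q_i-\pi_i)$. Its second moment is
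$$\mathbb E\Big\|\sum_iU_i(Y_i-\pi_i)\Big\|^2-\mathbb E\Big\|\sum_iU_i(Y_i-q_i)\Big\|^2.\tag{5}$$

Given $\mathcal D^*$, expose the linked statuses from rank $M$ down to rank 1. At rank $\ell$, the conditional mean of $\sum_iU_iY_i$ changes by
$$(Y_{\sigma_\ell}-r_{\sigma_\ell})(U_{\sigma_\ell}+A_\ell).$$
Here $A_\ell$ is the difference between the conditional means of $\sum_{u<\ell}U_{\sigma_u}Y_{\sigma_u}$ when $Y_{\sigma_\ell}=1$ and when $Y_{\sigma_\ell}=0$. Set $A_\ell=0$ if $v_\ell=0$. By (∗), $A_\ell$ is determined by $\mathcal G_\ell$ and $w$.

These increments are orthogonal, and
$$\pi_i(1-\pi_i)-\mathbb E\{r_i(1-r_i)\mid X\}=\operatorname{Var}(r_i\mid X).$$
It follows that (5) equals
$$\mathbb E\sum_i\|U_i\|^2\operatorname{Var}(r_i\mid X)+2\,\mathbb E\sum_\ell v_\ell\big\{-A_\ell^TU_{\sigma_\ell}-\tfrac12\|A_\ell\|^2\big\}.$$
The expression in braces is a normal log likelihood ratio. Lemmas A.1 and B.1 therefore bound the second term by $C_\epsilon T\log N$.

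In the first term, use (3) and (4) for individuals with log odds at most $-\lambda$. For the others use $\operatorname{Var}(r_i\mid X)\le\pi_i$ and the independence of $U_i$ and $\pi_i$. The first term is then at most
$$(1+\epsilon)\,pT\,\mathrm{Cap}_\epsilon/\lambda+p\,m_\lambda+C_\epsilon T\log N .$$

If $\beta\ne0$, one direction remains. Put $\xi_i=X_i^T\beta/\|\beta\|$. Consider the finer experiment that resolves each original pool by exposing its unknown members one at a time until the pool is known to contain a case or is exhausted. It exposes at most $T$ cases.

Its score in the remaining direction is the martingale sum of $\xi_i(Y_i-\pi_i)$ over exposed individuals. Given $X$, the expected sum of their $\pi_i$ equals the expected number of exposed cases, which is at most $T$. The information in this direction is thus at most $T\,\mathbb E\max_i\xi_i^2\le CT\log N$.

Since $\mathrm{Cap}_\epsilon\to\mathrm{Cap}$ as $\epsilon\to0$, decreasing $\epsilon$ proves the theorem. ∎

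*Proof of Lemma 1.* Take $\epsilon=1/2$, so that $\Lambda\le20T$, and use the coordinate directions $e_j$ with $\beta_j=0$. Define
$$\psi_r(x)=\log(1-r+re^x)-rx .$$
This is the divergence from Bernoulli$(r)$ to the Bernoulli law whose log odds are larger by $x$.

Under $\beta+be_j$, the posterior (2) is tilted by $\exp(b\sum_iU_{ij}y_i)$. The conditional log odds of $Y_{\sigma_\ell}$, given the previously exposed statuses, therefore increase by $bU_{\sigma_\ell j}+A_{\ell j}$. Here $A_{\ell j}$ is the log ratio of the conditional means of $\exp(b\sum_{u<\ell}U_{\sigma_uj}Y_{\sigma_u})$ when $Y_{\sigma_\ell}=1$ and when $Y_{\sigma_\ell}=0$. Set it to zero if $v_\ell=0$. By (∗), it is determined by $\mathcal G_\ell$ and $w$.

The law of $\mathcal D^*$ given $(X,Y)$ does not involve the parameter. Hence, given $X$, the divergence for $\mathcal D^*$ equals the divergence for $Y$ minus the expected divergence between the posteriors. By the chain rule, its sum over $j$ is $D_1(X)+D_2(X)$, where
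$$D_1=\mathbb E\Big[\sum_{i,j}\{\psi_{\pi_i}(bU_{ij})-\psi_{r_i}(bU_{ij})\}\,\Big|\,X\Big],$$
$$D_2=\mathbb E\Big[\sum_{\ell,j}\{\psi_{r_{\sigma_\ell}}(bU_{\sigma_\ell j})-\psi_{r_{\sigma_\ell}}(bU_{\sigma_\ell j}+A_{\ell j})\}\,\Big|\,X\Big].$$

Let $\mathcal E$ be the event that $|bU_{ij}|\le1$ and $|X_i^T\beta|\le1$ for all $i,j$. If $c$ is small enough, $P(\mathcal E^c)\le N^{-4}$. The complete-data bound $D_1+D_2\le b^2\sum_{i,j}U_{ij}^2/8$ and the Cauchy–Schwarz inequality show that $\mathcal E^c$ contributes at most $b^2$.

*The term $D_1$.* For $|x|\le1$,
$$|\partial_r^2\psi_r(x)|=\frac{(e^x-1)^2}{(1-r+re^x)^2}\le3x^2 .$$
Expand in $r$ about $\pi_i=\mathbb E(r_i\mid X)$. Then apply (3) with $\lambda=L-1$, together with (4) and $p\ge\log N$. This gives
$$\mathbb E(D_1;\mathcal E)\le Cb^2Tp/L .$$

*The term $D_2$.* Write $\psi_r'(x)=r(1-r)\phi_r(x)$, where $\phi_r(x)=(e^x-1)/(1-r+re^x)$. Direct differentiation gives
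$$\phi_r(0)=0,\qquad\phi_r'(0)=1,\qquad e^{-|x|}\le\phi_r'(x)\le e^{|x|},\qquad|\phi_r''|\le\phi_r' .$$

Let $[x]$ denote the projection of $x$ onto $[-1,1]$. For $|x|\le1$, the convex function $A\mapsto\psi_r(x+A)$ is minimized at $-x\in[-1,1]$. Consequently,
$$\psi_r(x+A)\ge\psi_r(x+[A])\ge\psi_r(x)+r(1-r)\big\{\phi_r(x)[A]+[A]^2/16\big\}.\tag{6}$$

Put $F_\ell(u)=\phi_{r_{\sigma_\ell}}([bu])$. This function is $3b$-Lipschitz. By symmetry and Taylor's theorem, its standard normal mean $\mu_\ell$ satisfies $|\mu_\ell|\le2b^2$. Define
$$H_\ell=\sum_j\Big(-\{F_\ell(U_{\sigma_\ell j})-\mu_\ell\}[A_{\ell j}]-[A_{\ell j}]^2/32\Big).$$
Since $-\mu_\ell x-x^2/32\le8\mu_\ell^2$, inequality (6) shows that on $\mathcal E$,
$$D_2\le\mathbb E\Big\{\sum_\ell v_\ell(H_\ell+32pb^4)\,\Big|\,X\Big\}.$$

A $\rho$-Lipschitz function $F$ of a standard normal variable satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\rho^2/2}$ for all real $t$ (Boucheron et al., 2013, Theorem 5.5). Thus $G_\ell=H_\ell/(144b^2)$ meets the conditions of Lemma B.1.

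Also $|H_\ell|\le4p$, so dropping the restriction to $\mathcal E$ changes the expectation of $\sum_\ell v_\ell H_\ell$ by at most $4N^{-2}\le4b^2$. Finally, $\mathbb E\sum_\ell v_\ell\le\Lambda$ and $b^2\le1/L$. Therefore
$$\mathbb E(D_2;\mathcal E)\le Cb^2T(\log N+p/L),$$
which proves the lemma.

If the protocol ignores $X$, the refinement uses $X$ only through $V$. Then $U_{\sigma_\ell}$ is standard normal given $\mathcal G_\ell$ and $w$, so $\mathbb E\,v_\ell G_\ell\le0$. This proves Remark 1. ∎

## Appendix D. Proof of Theorem 1

*Lower bound.* If $T>N$, then $T>nL$, and the bound follows from (1). Suppose that $T\le N$ and that a selector has error at most $\delta$ throughout $\Theta$.

For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the law with $\alpha=-L$ and coefficients equal to $b$ on $S$ and zero elsewhere. Choose $S'$ uniformly among sets of size $s$, choose $j$ uniformly in $S'$, and put $S=S'\setminus\{j\}$. Both models lie in $\Theta$.

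Given $S$, the index $j$ is uniform on at least $p/2$ values. Lemma 1 therefore gives
$$\mathbb E\,\mathrm{KL}(P_S\|P_{S'})\le Cb^2T/\kappa .$$

On the other hand, $P_S(\hat S=S)\ge1-\delta$. Given $S'$, the $s$ events $\{\hat S=S'\setminus\{j\}\}$ are disjoint errors under $P_{S'}$. Hence $\mathbb E\,P_{S'}(\hat S=S)\le\delta/s$. Data processing and joint convexity give
$$\mathbb E\,\mathrm{KL}(P_S\|P_{S'})\ge\mathrm{kl}(1-\delta,\delta/s)\ge\tfrac34\log(s/\delta)-\log2\ge\tfrac14\log(s/\delta).$$
Comparing the two bounds proves the lower bound.

*Upper bound.* We show for each design that, uniformly on $\Theta$,
$$\mathbb EW_j=0\ \text{ if }\beta_j=0,\qquad|\mathbb EW_j|\ge c_1|\beta_j|,\tag{7}$$
where $c_1>0$ depends only on $\mathrm{Se}$ and $\mathrm{Sp}$. Put $\Delta=\mathrm{Se}+\mathrm{Sp}-1$.

*Design A.* Extend the population to an infinite independent sequence, so that the replicates within a block are independent and identically distributed. We first bound the probability that an individual beyond the first $N$ is needed.

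For a given block and sign vector, let $\mu$ be the expected number of matching individuals among the first $N$. Then $\mu/k\ge\sqrt n$, and the expected number of requests for this sign vector is at most $\mu/(8k)$. By Chernoff bounds, the supply is at least $\mu/2$ and the number of requests is at most $\mu/(2k)$, except with probability $2e^{-\sqrt n/8}$.

There are at most $p\sqrt n$ pairs of blocks and sign vectors. Since $N^a\le n$ and $N\ge e^L$, the total failure probability is at most $1/(2N)\le\delta/2$ when the constant $C$ in the theorem is large enough.

Label the members of one pool $1,\dots,k$. Each has marginal covariate law $N(0,I_p)$. Put
$$\zeta_i=\sum_{j'\ne j}\beta_{j'}X_{ij'},\qquad F(t)=\prod_{i=1}^k\{1-\eta(\alpha+\zeta_i+t|X_{ij}|)\}.$$
The sign $\tau_j$ is independent of $F$, so
$$\mathbb EW_j=\tfrac12\Delta\,\mathbb E\{F(-\beta_j)-F(\beta_j)\}.$$
For $|t|\le1$,
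$$-F'(t)\ge\exp\Big(-\sum_ie^{\alpha+\zeta_i+|X_{ij}|}\Big)\sum_i|X_{ij}|\,\eta(\alpha+\zeta_i-|X_{ij}|).$$

The sum in the exponent has mean at most $2e^2<15$, so it is at most 60 with probability at least $3/4$. Each member satisfies $0.01\le|X_{ij}|\le3$ and $\zeta_i\ge-3$ with probability at least $0.98$. By Markov's inequality, at least half of the members do so with probability at least $3/4$. On the intersection of these events, $-F'(t)\ge c\,k\,e^{-L}\ge c/2$. Since $-F'\ge0$ always, (7) follows.

*Design B.* Let $\bar\pi=\mathbb EY_1$, which is of order $e^{-L}$. A group contains exactly one case with probability $k\bar\pi(1-\bar\pi)^{k-1}\ge c$.

In such a group, the case agrees with each result independently with probability $1/2+\Delta/2$. Every other member does so with probability $1/2$. By Hoeffding's inequality, the case is chosen except with probability $ke^{-Q\Delta^2/8}\le1/2$. The probability $\rho$ that the chosen member is a case is thus bounded away from zero, and so is $\rho-\bar\pi$ when $L$ is large enough.

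The choice depends on the covariates only through the statuses. With $\nu_j=\mathbb E\{Y_1\operatorname{sign}(X_{1j})\}$, it follows that
$$\mathbb EW_j=\nu_j\Big(\frac\rho{\bar\pi}-\frac{1-\rho}{1-\bar\pi}\Big)=\frac{\nu_j(\rho-\bar\pi)}{\bar\pi(1-\bar\pi)} .$$
Moreover,
$$\nu_j=\tfrac12\mathbb E\{\eta(\alpha+\zeta_1+\beta_j|X_{1j}|)-\eta(\alpha+\zeta_1-\beta_j|X_{1j}|)\}.$$
This vanishes when $\beta_j=0$. The integrand has the sign of $\beta_j$, and restricting to $|\zeta_1|\le1$ and $1/2\le|X_{1j}|\le1$ gives $|\nu_j|\ge ce^{-L}|\beta_j|$. Hence (7) holds again.

*Selection.* In either design take
$$J=\lceil8c_1^{-2}b^{-2}\log(4p/\delta)\rceil,$$
which is at most $n/8$ by (1). Select $j$ when the average of its replicates exceeds $c_1b/2$ in absolute value. By (7) and Hoeffding's inequality, the probability of any selection error is at most $2p\exp(-Jc_1^2b^2/8)\le\delta/2$, apart from the failure event of Design A.

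Design A uses at most $CJp/\log N$ assays, and Design B uses at most $CJL$. Choosing the cheaper design completes the proof. ∎
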